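# A Short Proof of the Intertranslatability Theorems for Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvořák and Woltran determined, up to five open cases, which of seven semantics for finite argumentation frameworks can be efficiently translated into one another. We give a simpler proof of their classification, with all structural properties of the translations and under the same complexity assumptions. Their encodings of admissible and complete semantics into stable semantics are replaced by a doubling of the framework. Their negative results are obtained without any hardness result for the second level of the polynomial hierarchy. We also exclude efficient weakly exact translations from grounded semantics to any of the other six, unless L = P. Finally, we exclude efficient weakly faithful translations with finitely many remainder sets from preferred or semi-stable to stage semantics, unless NP = coNP.

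## 1. Introduction

A standard way to compare two nonmonotonic semantics is to ask whether one can simulate the other after a cheap transformation of the input. For the argumentation frameworks of Dung (1995), this question was studied by Dvořák and Woltran (2011), whose paper we call DW. Their main result is a classification for the grounded, admissible, stable, complete, preferred, semi-stable and stage semantics. It is summarized in their Table 2 and consists of their Theorems 1–15 and Proposition 3. Later, Dvořák and Spanring (2012) considered translations that need not be efficient, and Dunne, Dvořák, Linsbichler, and Woltran (2015) studied which collections of extensions a semantics can realize.

Our objective is a simpler proof of the whole classification. The savings come from three places.

First, complete extensions are the solutions of a set equation (Besnard & Doutre, 2004), and this equation is the stability condition of a framework with two copies of each argument. The resulting translation has $2|A|$ arguments, against $5|A|+|R|$ in DW, and needs no gadgets to check admissibility or completeness. It also replaces their separate encoding of admissible sets. A related doubling of atoms is known for partial stable models of logic programs (Janhunen, Niemelä, Seipel, Simons, & You, 2006).

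Second, DW separate the harder semantics from the easier ones using five $\Sigma_2^P$- or $\Pi_2^P$-hardness theorems (Dunne & Bench-Capon, 2002; Dvořák & Woltran, 2010). We need only that the existence of a stable extension is NP-hard. The two reductions each add one argument to a translation that is needed anyway.

Third, four of the translations are instances of one operation, which we analyze once. In particular, the two translations of stage semantics share their correctness proof.

Apart from the doubling, the constructions are taken or adapted from DW, as indicated where they occur. No result of DW is assumed. The paper is organized as follows.

- Section 2 recalls the semantics and the two hardness results that we cite.
- Section 3 defines the properties of translations.
- Section 4 proves the positive results.
- Section 5 proves the negative results. It also treats the five open cases, two of them only for finitely many remainder sets.
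- Section 6 collects the results in a table.

## 2. Argumentation Frameworks

**Definition 1.** An *argumentation framework* (AF) is a pair $F=(A,R)$ with $A$ finite and non-empty and $R\subseteq A\times A$. We say that $a$ *attacks* $b$ if $(a,b)\in R$.

For a relation $Q$ and a set $S$, let $Q(S)=\{b\mid (a,b)\in Q\text{ for some }a\in S\}$. For $S\subseteq A$ put
$$S^+=S\cup R(S),\qquad N(S)=A\setminus R(S).$$
The set $S^+$ is the *range* of $S$. The map $N$ reverses inclusions. The set $N^2(S)=N(N(S))$ consists of the arguments *defended* by $S$, that is, those whose attackers are all attacked by $S$.

**Definition 2.** A set $S\subseteq A$ is *conflict-free* if $S\subseteq N(S)$. A conflict-free set $S$ is

- *stable* ($stb$) if $S=N(S)$;
- *admissible* ($adm$) if $S\subseteq N^2(S)$;
- *complete* ($com$) if $S=N^2(S)$;
- *grounded* ($grd$) if it is the least complete set;
- *preferred* ($prf$) if it is a maximal admissible set;
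- *semi-stable* ($sem$) if it is admissible and no admissible set has a strictly larger range;
- *stage* ($stg$) if no conflict-free set has a strictly larger range.

All comparisons are by inclusion. The letters $\sigma,\tau$ range over these seven semantics, and $\sigma(F)$ is the collection of $\sigma$-*extensions* of $F$. We use the following elementary facts (Dung, 1995; Verheij, 1996; Caminada, 2006).

**(F1)** $stb(F)\subseteq sem(F)\subseteq prf(F)\subseteq com(F)\subseteq adm(F)$, and $\sigma(F)\neq\emptyset$ for $\sigma\ne stb$.

**(F2)** Stage extensions are maximal conflict-free sets. If $stb(F)\neq\emptyset$, then $stb(F)=sem(F)=stg(F)$.

**(F3)** The grounded extension is the least fixed point of $N^2$, and hence equals $N^{2|A|}(\emptyset)$.

*Example 1.* Let $a$ and $b$ attack each other. The admissible sets are $\emptyset$, $\{a\}$ and $\{b\}$, and all three are complete. The first is grounded. The other two are the stable, preferred, semi-stable and stage extensions. ◇

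Whether a given set is conflict-free, admissible, complete or stable can be tested in logarithmic space by nested loops over the arguments. We cite two hardness results.

**(C1)** Deciding whether an AF has a stable extension is NP-complete (Chvátal, 1973; Dimopoulos & Torres, 1996).

**(C2)** Deciding whether an atom $z$ is derivable from a finite set of propositional definite Horn rules is P-complete under logarithmic-space reductions (see Dantsin, Eiter, Gottlob, & Voronkov, 2001).

The next reduction is a trimmed version of the one in Proposition 1 of DW.

**Proposition 1.** *From an instance of (C2) one can compute in logarithmic space an AF and a non-empty set $T$ of its arguments with the following property. The grounded extension $G$ is contained in $T$, and $G=T$ iff $z$ is derivable.*

*Proof.* Add the rule $z\to x$ for every atom $x$, including $z$. This does not affect the derivability of $z$. Let $T$ be the resulting set of rules, and take the rules and atoms as arguments. A rule attacks its head. An atom attacks itself and the rules that have it in their body.

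A set $S\subseteq T$ defends a rule iff all its body atoms are heads of rules in $S$. It defends no atom $x$: defending $x$ against itself requires a rule with head $x$, and $S$ does not attack that rule. Hence iterating $N^2$ from $\emptyset$ is forward chaining, and $G$ consists of the rules whose body atoms are derivable. If $z$ is derivable, so are all atoms, and $G=T$. Otherwise $G$ misses the rule $z\to z$. □

## 3. Properties for Translations

A *translation* is a map $Tr$ from AFs to AFs. Unions and inclusions of AFs are taken componentwise. The notions in this section are those of DW.

**Definition 3.** A translation is

- *efficient* if it is computable in logarithmic space;
- *covering* if always $F\subseteq Tr(F)$;
- *embedding* if it is covering and adds no attack between arguments of $F$;
- *monotone* if $F\subseteq F'$ implies $Tr(F)\subseteq Tr(F')$;
- *modular* if always $Tr(F\cup F')=Tr(F)\cup Tr(F')$.

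As in DW, some argument names are *reserved* for translations and do not occur in their inputs.

**Definition 4.** Let $\mathcal S$ be a fixed collection of sets of reserved arguments, called *remainder sets*. With this collection, $Tr$ is

- *weakly exact* for $\sigma\Rightarrow\tau$ if $\tau(Tr(F))\setminus\mathcal S=\sigma(F)$ for all $F$;
- *weakly faithful* for $\sigma\Rightarrow\tau$ if, for all $F=(A,R)$, the map $X\mapsto X\cap A$ is a bijection from $\tau(Tr(F))\setminus\mathcal S$ onto $\sigma(F)$.

If $\mathcal S=\emptyset$, we omit the word "weakly". We call $X\cap A$ the *trace* of $X$. A set with non-empty trace is not a remainder set. So for a weakly faithful translation,

$$\text{the non-empty sets in }\sigma(F)\text{ are exactly the non-empty traces of sets in }\tau(Tr(F)).\tag{1}$$

When translations are composed, each uses its own supply of new names. Composition preserves faithfulness and all properties of Definition 3.

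## 4. Translations

Fix an input $F=(A,R)$. The symbols $N$ and $S^+$ refer to $F$. Put $a_0=a$, and let $a_1,a_2,\dots$ be reserved copies of the argument $a$. For $S\subseteq A$ and $Q\subseteq A\times A$, write
$$S_i=\{a_i\mid a\in S\},\qquad Q_{i,j}=\{(a_i,b_j)\mid (a,b)\in Q\}.$$
We call $A_i$ the $i$-th *layer*. The identity relation on $A$ is denoted by $I$.

**All translations in this section are efficient, covering and monotone.** Indeed, each is printed by nested loops over arguments and layer numbers. Each retains $F$, and the layers and relations it uses can only grow when $F$ grows.

The remaining structural properties can also be read off the definitions. A translation is embedding if its only attacks within $A$ are $R_{0,0}$. It is modular if it consists of a fixed list of layers and blocks $I_{i,j}$ and $R_{i,j}$, since these commute with unions.

Four translations use the following operation. Let $H=(B,Q)$ be an AF with $A\subseteq B$ and $B\cap A_1=\emptyset$, and let $P,D\subseteq A\times A$. Define
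$$H[P,D]=(B\cup A_1,\ Q\cup I_{1,1}\cup P_{0,1}\cup D_{1,0}).$$
We call the new self-attacking arguments *guards*.

**Lemma 1.** *A set $X$ with $E=X\cap A$ is admissible in $H[P,D]$ iff $X\in adm(H)$ and $D^{-1}(E)\subseteq P(E)$. Its range is then its range in $H$ together with $P(E)_1$.*

*Proof.* Conflict-free sets contain no guard, and the attacks within $B$ are unchanged. A set $X\subseteq B$ is attacked by the guards $D^{-1}(E)_1$ and attacks the guards $P(E)_1$. □

### 4.1 Exact Translations

The first three translations are $Tr_1$, $Tr_3$ and $Tr_4$ of DW.

**Translation 1.** $\mathit{Mark}(F)=F[I,I]$.

**Theorem 1** (DW, Theorem 1). *Mark is modular, embedding, and exact for $adm\Rightarrow com$ and $prf\Rightarrow sem$.*

*Proof.* By Lemma 1, the admissible sets are unchanged, and hence so are the preferred ones. An admissible set $E$ attacks $a_1$ iff $a\in E$. Thus inclusion between ranges implies inclusion between admissible sets, and every preferred extension is semi-stable.

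Both $a$ and $a_1$ are attacked by $a_1$, so $E$ can defend either of them only if $a\in E$. In that case it does not defend $a_1$ against $a$. Hence every admissible set is complete. The converse inclusions are in (F1). □

**Translation 2.** $\mathit{Top}(F)=(A\cup\{t\},\ R\cup(\{t\}\times A)\cup(A\times\{t\}))$, where $t$ is a fixed reserved argument.

**Theorem 2** (DW, Theorem 3). *Top is modular, embedding, and weakly exact for $stb\Rightarrow sem$ and $stb\Rightarrow stg$.*

*Proof.* The definition commutes with unions. The only conflict-free set containing $t$ is $\{t\}$, which is stable, and every non-empty subset of $A$ attacks $t$. So $stb(\mathit{Top}(F))=stb(F)\cup\{\{t\}\}$. Apply (F2) and take $\mathcal S=\{\{t\}\}$. □

**Translation 3.** $\mathit{Full}(F)=F[I\cup R,\ A\times A]$.

**Theorem 3** (DW, Theorem 4). *Full is embedding and weakly exact for $stb\Rightarrow\tau$, where $\tau\in\{adm,com,prf,sem\}$, with $\mathcal S=\{\emptyset\}$.*

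*Proof.* By Lemma 1, a non-empty set $E$ is admissible in $\mathit{Full}(F)$ iff $E\in adm(F)$ and $E^+=A$, that is, iff $E\in stb(F)$. Such a set attacks all guards, so it is stable in $\mathit{Full}(F)$. Since $\emptyset$ is never stable, (F1) gives the claim. □

To translate stage semantics, we make the maximal conflict-free sets admissible and let the guards record their range in $F$. The next lemma covers both ways in which we do this.

**Lemma 2.** *Let $H$ be as above, and suppose that*

1. *a subset of $A$ is conflict-free in $H$ iff it is conflict-free in $F$;*
2. *the maximal conflict-free sets of $H$ are admissible in $H$ and all have the same range in $H$.*

*Then the semi-stable extensions of $H[I\cup R,\emptyset]$ are the maximal conflict-free sets $X$ of $H$ with $X\cap A\in stg(F)$.*

*Proof.* By Lemma 1 and condition 2, the preferred extensions of $H[I\cup R,\emptyset]$ are the maximal conflict-free sets $X$ of $H$. Their ranges differ only in the part $((X\cap A)^+)_1$. Every admissible set lies in a preferred one, so the semi-stable extensions are the preferred $X$ for which $(X\cap A)^+$ is maximal.

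By condition 1, the sets $X\cap A$ are conflict-free in $F$, and every conflict-free set of $F$ lies in one of them. Hence this maximality means $X\cap A\in stg(F)$. □

**Translation 4.** $\mathit{Sym}(F)=(A,C)[I\cup R,\emptyset]$, where
$$C=\{(a,b)\in A\times A\mid \{a,b\}\text{ is not conflict-free in }F\}.$$

This is a slight variant of $Tr_2$ of DW.

**Theorem 4** (DW, Theorem 2). *Sym is exact for $stg\Rightarrow sem$.*

*Proof.* The AFs $(A,C)$ and $F$ have the same conflict-free sets. These are admissible in $(A,C)$ because $C$ is symmetric. Let $X$ be a maximal one. If $X=\emptyset$, it is the only one. Otherwise each $b\in A\setminus X$ satisfies $(a,b)\in C$ for some $a\in X$ (any $a\in X$ will do if $b$ attacks itself), so $X$ has range $A$ in $(A,C)$. Thus Lemma 2 applies. By (F2), it yields exactly the stage extensions of $F$. □

### 4.2 Faithful Translations

The second application of Lemma 2 is $Tr_5$ of DW.

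**Translation 5.** $\mathit{Switch}(F)=H[I\cup R,\emptyset]$, where $H=(A_0\cup A_2,\ R_{0,0}\cup I_{0,2}\cup I_{2,0})$.

**Theorem 5** (DW, Theorem 5). *Switch is modular, embedding, and faithful for $stg\Rightarrow sem$.*

*Proof.* The maximal conflict-free sets of $H$ are the sets $E\cup(A\setminus E)_2$, one for each conflict-free set $E$ of $F$. They are stable in $H$, so Lemma 2 applies. □

We now come to the doubling. Attacks from one layer to another apply the map $N$. Going to a second layer and back therefore applies $N^2$.

**Translation 6.** $\mathit{Double}(F)=(A_0\cup A_1,\ R_{0,0}\cup R_{0,1}\cup R_{1,0})$.

For Example 1 this gives the path $b_1\leftrightarrow a\leftrightarrow b\leftrightarrow a_1$. Its stable extensions $\{a_1,b_1\}$, $\{a,a_1\}$ and $\{b,b_1\}$ have the traces $\emptyset$, $\{a\}$ and $\{b\}$.

**Lemma 3.** $stb(\mathit{Double}(F))=\{E\cup N(E)_1\mid E\in com(F)\}$.

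*Proof.* For $E,S\subseteq A$, the arguments not attacked by $E\cup S_1$ form the set $(N(E)\cap N(S))\cup N(E)_1$. So $E\cup S_1$ is stable iff
$$S=N(E)\quad\text{and}\quad E=N(E)\cap N^2(E).$$
A complete extension satisfies the second equation. Conversely, that equation gives $E\subseteq N(E)$. Applying $N$ yields $N^2(E)\subseteq N(E)$, so the equation reads $E=N^2(E)$, and $E$ is complete. □

**Theorem 6** (DW, Theorems 6 and 7). *Let $\tau\in\{stb,sem,stg\}$. Then Double is faithful for $com\Rightarrow\tau$, and $\mathit{Double}\circ\mathit{Mark}$ is faithful for $adm\Rightarrow\tau$. Both are modular and embedding.*

*Proof.* Since $com(F)\ne\emptyset$, Lemma 3 and (F2) give the first claim. The second follows with Theorem 1. □

For grounded semantics we apply $N$ repeatedly. Up to the number and naming of the layers, the construction is $Tr_8$ of DW.

**Translation 7.** With $m=2|A|$, let
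$$\mathit{Unroll}(F)=(A_0\cup\dots\cup A_{m-1},\ R_{0,0}\cup R_{1,0}\cup R_{2,1}\cup\dots\cup R_{m-1,m-2}).$$

**Theorem 7** (DW, Theorem 8). *Unroll is embedding and faithful for $grd\Rightarrow\tau$, where $\tau\in\{stb,com,prf,sem,stg\}$.*

*Proof.* Let $X=\bigcup_{i<m}(N^{m-i}(\emptyset))_i$. By the definition of $N$,

(∗) an argument lies outside $X$ iff it is attacked by a member of $X$ in the next higher layer.

By (F3), the trace of $X$ is the grounded extension of $F$, which is conflict-free. Together with (∗), this shows that $X$ is stable.

Let $Y$ be a complete extension of $\mathit{Unroll}(F)$. We show $X\subseteq Y$ by downward induction on the layers. An attacker of $x\in X\cap A_i$ lies outside $X$ and in a layer numbered at least $i$. By (∗), it is attacked by a member of $X$ above layer $i$, which belongs to $Y$ by induction. So $Y$ defends $x$, and $x\in Y$.

As $X$ is stable, it follows that $Y=X$. By (F1) and (F2), $X$ is the only $\tau$-extension. □

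Theorem 3 now supplies the remaining positive entries of the classification.

**Corollary 1.** *For $\sigma\in\{grd,adm,com\}$ and $\tau\in\{adm,prf\}$, there is an embedding and weakly faithful translation for $\sigma\Rightarrow\tau$, with $\mathcal S=\{\emptyset\}$.*

*Proof.* Apply the faithful translation for $\sigma\Rightarrow stb$ from Theorem 6 or 7, and then *Full*. □

## 5. Negative Results

In this section translations are not assumed to be covering or monotone. Whenever a constructed AF serves as an input, we give its arguments unreserved names.

**Proposition 2** (DW, Proposition 3). *For $\sigma\neq grd$, no translation is weakly faithful for $\sigma\Rightarrow grd$.*

*Proof.* Example 1 has at least two $\sigma$-extensions, while every AF has exactly one grounded extension. □

The next lemma takes the place of the second-level hardness results. Given $F=(A,R)$, define two AFs.

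- $F'$ is $\mathit{Full}(F)$ with an additional isolated argument $t$.
- $F''$ is $\mathit{Top}(F)$ with an additional argument $u$, attacked by itself and by all of $A$.

The second construction applies the gadget from Proposition 2 of DW to an arbitrary AF.

**Lemma 4.** *For $\sigma\in\{sem,stg\}$, the following are equivalent:*

1. $stb(F)=\emptyset$;
2. $\{t\}\in prf(F')$;
3. $prf(F')=\{\{t\}\}$;
4. *$t$ belongs to some $\sigma$-extension of $F''$.*

*Proof.* By Theorem 3, the admissible sets of $\mathit{Full}(F)$ are $\emptyset$ and the stable extensions of $F$. The preferred extensions of $F'$ arise by adding $t$ to the maximal ones. So statements 1–3 are equivalent.

In $F''$, the only conflict-free set containing $t$ is $\{t\}$. It is admissible, and its range misses only $u$. Hence statement 4 holds iff $F''$ has no stable extension. The stable extensions of $F''$ are those of $\mathit{Top}(F)$ that attack $u$, and these are the stable extensions of $F$. □

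DW state the next theorem with the condition $\Sigma_2^P=\mathrm{NP}$, which is equivalent to NP = coNP.

**Theorem 8** (DW, Theorems 9 and 10). *Unless* NP = coNP*, no efficient translation is weakly faithful for $\sigma\Rightarrow\tau$ in the following cases:*

1. *$\sigma\in\{sem,stg\}$ and $\tau\in\{adm,com,stb,prf\}$;*
2. *$\sigma=prf$ and $\tau\in\{adm,com,stb\}$.*

*Proof.* Let $Tr$ be such a translation, and combine Lemma 4 with (1). In case 1, $stb(F)=\emptyset$ iff some $\tau$-extension of $Tr(F'')$ contains $t$. For $\tau=prf$, this holds iff some admissible set contains $t$. In case 2, $stb(F)=\emptyset$ iff some $\tau$-extension of $Tr(F')$ has trace $\{t\}$.

In both cases, an admissible, complete or stable set certifies $stb(F)=\emptyset$, and the certificate can be checked in polynomial time. By (C1), NP = coNP. □

The obstructions to exactness in the next theorem need no complexity assumption. The example in part 4 is a smaller form of the one that DW credit to Spanring; compare the notion of tightness of Dunne et al. (2015). Parts 1–3 use the examples of DW.

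**Theorem 9** (DW, Theorems 11, 12, 14 and 15). *There is no weakly exact translation*

1. *for $\sigma\Rightarrow\tau$ with $\sigma\in\{adm,com\}$ and $\tau\in\{stb,prf,sem,stg\}$;*
2. *for $com\Rightarrow adm$;*
3. *for $stg\Rightarrow sem$ that is also embedding;*
4. *for $prf\Rightarrow stg$ or $sem\Rightarrow stg$.*

*Proof.* 1. Example 1 has the $\sigma$-extensions $\emptyset\subsetneq\{a\}$. By (F1) and (F2), distinct $\tau$-extensions are incomparable.

2. The empty set is complete in Example 1, so it is not a remainder set. Being admissible in every AF, it would then be complete in every input. This fails for $(\{a\},\emptyset)$.

3. The AF $(\{a,b\},\{(a,a),(a,b)\})$ has the stage extension $\{b\}$. After an embedding translation, $a$ attacks $b$ and $b$ does not attack $a$. So $\{b\}$ is not admissible.

4. Consider the AF on $\{a,b,c,d,e,f\}$ with the attacks
$$a\leftrightarrow b,\quad c\leftrightarrow d,\quad b\to e,\quad c\to e,\quad e\to e,\quad e\to f.$$
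A conflict-free set is admissible unless it contains $f$ but neither $b$ nor $c$. Hence $\{a,d\}$, $\{a,c,f\}$ and $\{b,d,f\}$ are preferred. After applying *Mark* they are semi-stable. In any AF in which these three sets are conflict-free, so is $\{a,d,f\}$. By (F2), $\{a,d\}$ is not a stage extension of such an AF. □

The next theorem contains Theorem 13 of DW. It also covers the targets $prf$, $sem$ and $stg$, which they left open.

**Theorem 10.** *Unless* L = P*, no efficient translation is weakly exact for $grd\Rightarrow\tau$ with $\tau\neq grd$.*

*Proof.* Take the AF $F$ and the sets $G\subseteq T$ from Proposition 1. Let $K=Tr(F)$, so that $G\in\tau(K)$.

- For $\tau\in\{adm,com,stb\}$, we have $G=T$ iff $T\in\tau(K)$, since $T$ is not a remainder set.
- For $\tau\in\{prf,sem\}$, the set $G$ is maximal admissible in $K$. So $G=T$ iff $T\in adm(K)$.
- For $\tau=stg$, the set $G$ is maximal conflict-free in $K$. So $G=T$ iff $T$ is a conflict-free set of $K$.

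Each test takes logarithmic space, and logarithmic-space computations compose. By (C2), L = P. □

This completes the proof of the classification of DW. We add a result on their last two open cases, for which we restrict the number of remainder sets.

**Theorem 11.** *Unless* NP = coNP*, no efficient translation is weakly faithful with finite $\mathcal S$ for $prf\Rightarrow stg$ or $sem\Rightarrow stg$. In particular, under the same assumption, no efficient translation is faithful for these pairs.*

*Proof.* Let $Tr$ be such a translation from $\sigma\in\{prf,sem\}$. Put $k=|\mathcal S|+1$ and $K=Tr(F')$. By Lemma 4 and (F1), $\sigma(F')=\{\{t\}\}$ if $stb(F)=\emptyset$, and $\{t\}\notin\sigma(F')$ otherwise. In this proof, conflicts and ranges are taken in $K$.

A *certificate* is a family $\mathcal X$ of at most $k$ conflict-free sets such that

- (a) some $X\in\mathcal X$ has trace $\{t\}$, and no member of $\mathcal X$ has a strictly larger range than $X$;
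- (b) for each conflict-free $Y$ with $|Y|\le k$, there is $Z\in\mathcal X$ with $Y^+\subseteq Z^+$.

Since $k$ is constant, certificates can be checked in polynomial time. If $stb(F)=\emptyset$, then $K$ has at most $k$ stage extensions, and they form a certificate.

Conversely, let $\mathcal X$ be a certificate. Then (b) holds without the bound on $|Y|$. Indeed, given a counterexample $Y$, choose for each $Z\in\mathcal X$ some $y\in Y$ with $\{y\}^+\not\subseteq Z^+$. The chosen arguments form a counterexample of size at most $k$. It follows that the set $X$ in (a) is a stage extension. By (1), $\{t\}\in\sigma(F')$, and so $stb(F)=\emptyset$. By (C1), NP = coNP. □

## 6. Conclusion

Table 1 collects the results, with source semantics in the rows and target semantics in the columns. The entry "ex" means that an efficient weakly exact translation exists. The entry "fa" means that an efficient weakly faithful translation exists, but no efficient weakly exact one. A dash means that no efficient weakly faithful translation exists.

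| | $grd$ | $adm$ | $stb$ | $com$ | $prf$ | $sem$ | $stg$ |
|---|---|---|---|---|---|---|---|
| $grd$ | id | fa¹ | fa¹ | fa¹ | fa¹ | fa¹ | fa¹ |
| $adm$ | – | id | fa | ex | fa | fa | fa |
| $stb$ | – | ex | id | ex | ex | ex | ex |
| $com$ | – | fa | fa | id | fa | fa | fa |
| $prf$ | – | –² | –² | –² | id | ex | –³ |
| $sem$ | – | –² | –² | –² | –² | id | –³ |
| $stg$ | – | –² | –² | –² | –² | ex | id |

Table 1: The classification. ¹ The negative part assumes L ≠ P. ² Assumes NP ≠ coNP. ³ Assumes NP ≠ coNP and finitely many remainder sets; weakly exact translations are excluded without either assumption.

Besides elementary facts about the semantics, the proof uses only the classical hardness results (C1) and (C2). Every translation constructed here has at most one remainder set. The negative results of DW are proved for arbitrary collections of remainder sets. Finiteness enters only in the additional Theorem 11, which makes no claim about infinite collections.
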